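\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,natbib}
\usepackage[mathscr]{euscript}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\w}{\bm{w}}
\newcommand{\X}{\bm{X}}
\newcommand{\U}{\bm{U}}
\newcommand{\Iso}{\mathscr{H}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}

\title{\bf Convex isoquants and S-shaped rays: An elementary consistency proof for an axiomatic production function estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yagi, Chen, Johnson and Morita (2019) estimate a production function by fitting convex isoquants and S-shaped curves to the output of a local linear pilot estimator. Their main theoretical result is that both fits are uniformly consistent without homotheticity. We give a short, self-contained proof of this result. It uses no empirical process theory and no uniform rate for the pilot. The only probabilistic tools are the inequalities of Markov, Chebyshev and Chernoff. The proof also needs less: bounded variances replace bounded fourth moments, and the restriction on the number of isoquants loses a logarithmic factor.
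\end{abstract}

\section{Introduction}
\label{sec:intro}

Why should a least squares fit to the firms in a thin band of estimated output recover a true isoquant? The band holds a vanishing fraction of the sample, and its members are selected with the help of the same noisy data. This is the main difficulty in the analysis of the estimator of \citet{yagi2019}, henceforth YCJM. Their estimator imposes two economic axioms: isoquants are convex, and output along each ray from the origin is S-shaped, a form of the Regular Ultra Passum law of \citet{frisch1964}.

YCJM establish consistency in two parts, for isoquants in their Theorem 2 and for rays in their Theorem 3. Both proofs start from a uniform convergence rate for the pilot, quoted from \citet{fan2016}. The first then counts the observations in a band from above and below, using Donsker's theorem and Vapnik--Chervonenkis classes. The second introduces an unconstrained estimator, expands the objective around it twice, and bounds the eigenvalues of the resulting matrices by a further appeal to \citet{fan2016}.

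Our aim is to prove both theorems without these steps, and two observations make this possible. First, the envelope of the tangent planes of a true isoquant is a feasible fit whose residual at \emph{every} input vector is at most proportional to the discrepancy in output. The squared error in a band of width $\Delta$ can therefore be bounded by a crude sum over all $n$ observations, which is already $o_p(n\Delta)$. Observations assigned to the wrong band do no harm, and no upper bound on the size of the band is needed. Second, an affine function that is large at one point of a cube is large on a fixed fraction of the cube. This removes the slopes from the problem on a ray in one line, and it also gives all that we need to know about the pilot. In both problems it follows that the fit is accurate at some point of every small cube, and monotonicity does the rest.

Consistency is known for several related estimators. Convex Nonparametric Least Squares (CNLS), formulated by \citet{kuosmanen2008}, was analyzed by \citet{seijo2011} and \citet{lim2012}. Shape Constrained Kernel-weighted Least Squares (SCKLS) is due to \citet{yagi2020}. More recently, \citet{feng2022} studied univariate S-shaped least squares, and \citet{mukherjee2020} studied quasiconvex least squares. None of these works treats observations selected by a pilot, and the proof of YCJM is the only earlier proof of the two theorems that we know.

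Part of our argument is inherited. Like YCJM, we compare the fit with a feasible version of the truth and use monotonicity to obtain uniformity, a step for which they cite \citet{chen2016}. Our form of that step is a variant of P\'olya's theorem on monotone functions, and controlling a fit through its best point in a small set goes back at least to \citet{hanson1976}. The fact about affine functions is the simplest case of the Remez inequality. The pointwise bound for the pilot is classical \citep{stone1980,tsybakov2009}, and we include its proof so that no statistical result has to be quoted.

Section~\ref{sec:model} sets out the axioms and Section~\ref{sec:algo} recalls the estimator. Section~\ref{sec:property} states the theorems, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{app:proof}. Appendix~\ref{app:compare} shows that the uniform rate we avoid can fail under the original assumptions.

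\section{Model framework}
\label{sec:model}

Let $g_0:\R_+^d\to\R_+$ be a production function with $d\ge2$ inputs. We write $\x=(\x_{-d},x_d)$, and $\|\cdot\|$ is the Euclidean norm.

\begin{assumption}
\label{ass:1}
The function $g_0$ is twice differentiable, strictly increasing in each input, and Lipschitz with constant $L$.
\end{assumption}

The isoquant at level $y$ is then a graph: $\Iso_{0,d}(\uu;y)$ denotes the solution $t$ of $g_0(\uu,t)=y$, when there is one. YCJM require every chord of an isoquant to lie on or above it, which means that $g_0\ge y$ on the chord. For a continuous $g_0$ this is the following condition.

\begin{definition}
The function $g_0$ is input-convex if $\{\x:g_0(\x)\ge y\}$ is convex for every $y$.
\end{definition}

\begin{definition}
A function on $[0,\infty)$ is S-shaped if it is convex up to some point and concave beyond it. We call $g_0$ S-shaped if $\alpha\mapsto g_0(\alpha\vv)$ is S-shaped for every $\vv\in\R_+^d$.\footnote{YCJM ask for strict convexity and concavity of the truth, which we do not need. Their estimates are piecewise linear, and so are S-shaped in the present sense.}
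\end{definition}

Differentiating an input-convex $g_0$ along the segment from $\x$ to $\z$ gives the familiar inequality
\begin{equation}
\label{eq:support}
\nabla g_0(\x)'(\z-\x)\ge0\qquad\text{whenever } g_0(\z)\ge g_0(\x).
\end{equation}
The axioms also force marginal products to be positive.

\begin{lemma}
\label{lem:positive}
If $g_0$ satisfies Assumption~\ref{ass:1} and is input-convex and S-shaped, then $\partial_kg_0(\x)>0$ for all $k$ and all $\x\ne\bm0$.
\end{lemma}

\section{Estimation Algorithm}
\label{sec:algo}

\subsection{Framework}

We observe $y_j=g_0(\X_j)+\epsilon_j$ for $j=1,\ldots,n$, with inputs $\X_j=(\U_j,X_{jd})$ in $S=[0,c]^d$. The estimator is Algorithm 1 of YCJM. Where that algorithm offers a choice, we take the option treated in their proofs: ordinary CNLS for isoquants, orthogonal projection onto rays, and evaluation on the nearest ray. Every minimizer below may be any measurable selection.

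\subsection{Initialization}

Let $y_\circ=\min_Sg_0$ and $y^\circ=\max_Sg_0$. The $I$ output levels are $y^{(i)}=y_\circ+i\Delta$, where $\Delta=(y^\circ-y_\circ)/(I+1)$. Directions are described by the spherical angles $\bm\phi(\x)\in[0,\pi/2]^{d-1}$, with $\phi_k(\x)=\arccos\{x_k/(x_k^2+\cdots+x_d^2)^{1/2}\}$. The $R$ rays have nonrandom angles $\bm\theta^{(1)},\ldots,\bm\theta^{(R)}$. For a unit vector $\vv\in\R^d_+$, put $c_{\vv}=\sup\{t:t\vv\in S\}$.

Let $K(t)=\max(1-t^2,0)$ be the Epanechnikov kernel. The pilot $\tilde g_0(\x)$ is the value at $\x$ of an affine function $p$ that minimizes
\[
\sum_{j=1}^nK\big(\|\X_j-\x\|/h'\big)\{y_j-p(\X_j)\}^2 .
\]
We write $\tilde y_j=\tilde g_0(\X_j)$.

\subsection{Two-step estimation}

\subsubsection{Isoquant estimation}

Let $\mathcal I_i$ be the set of indices $j$ for which $y^{(i)}$ is the level nearest to $\tilde y_j$, with ties going to the lower level. CNLS chooses affine functions $\ell_j$ on $\R^{d-1}$ with nonpositive slopes to minimize
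\begin{equation}
\label{eq:cnls}
\sum_{j\in\mathcal I_i}\{X_{jd}-\ell_j(\U_j)\}^2
\qquad\text{subject to}\qquad
\ell_j(\U_j)\ge\ell_k(\U_j)\quad\text{for all } j,k\in\mathcal I_i .
\end{equation}
The estimate is $\hat\Iso_{0,d}(\cdot;y^{(i)})=\max_{j\in\mathcal I_i}\ell_j$, or zero if $\mathcal I_i$ is empty. At any other $y$ it is a convex combination of the estimates at the adjacent levels.

\subsubsection{S-shape estimation}

Consider a ray with angle $\bm\theta$ and unit direction $\w$. Take evaluation points $t_1<\cdots<t_m$ equally spaced over $[0,c_{\w}]$, and set
\[
W_{lj}=K\big(\|\bm\phi(\X_j)-\bm\theta\|/h\big)\,K\big((\w'\X_j-t_l)/h\big).
\]
SCKLS chooses values $\hat a_l$ and slopes $\hat b_l$ to minimize
\begin{equation}
\label{eq:sckls}
\sum_{l=1}^m\sum_{j=1}^nW_{lj}\{\tilde y_j-a_l-b_l(\w'\X_j-t_l)\}^2 .
\end{equation}
The constraints are that $b_l\ge0$ and that, for some index $q$, the difference $a_k-a_l-b_l(t_k-t_l)$ is nonnegative for $k,l\le q$ and nonpositive for $k,l\ge q$. In terms of the chord slopes $s_l=(a_{l+1}-a_l)/(t_{l+1}-t_l)$, they read
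\begin{equation}
\label{eq:chain}
0\le b_1\le s_1\le b_2\le\cdots\le s_{q-1}\le b_q\ge s_q\ge\cdots\ge s_{m-1}\ge b_m\ge0 .
\end{equation}

One index here differs from the display in Appendix B.3.2 of YCJM. There the convex block ends at $q-1$, which would allow a downward jump between the blocks. Their theorem and its proof take the fit to be increasing and S-shaped by construction, so we let the blocks share $q$. Our convergence proof applies equally to any constraints that are implied by \eqref{eq:chain} and that imply $a_1\le\cdots\le a_m$.

\subsubsection{Functional estimates at a given input vector}

Given $\x$, select the ray whose angle is nearest to $\bm\phi(\x)$. On that ray let $\hat F$ interpolate the points $(t_l,\hat a_l)$ linearly, with the end segments prolonged. The estimate is $\hat g_0(\x)=\hat F(\w'\x)$.

\section{Theoretical properties of the estimator}
\label{sec:property}

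\begin{assumption}
\label{ass:2}
\leavevmode
\begin{enumerate}[(i)]
\item The pairs $(\X_j,y_j)$ are independent and identically distributed.
\item The function $g_0$ is input-convex and S-shaped.\footnote{As in Section 2 of YCJM, the axioms concern a function on $\R_+^d$. Its values outside $S$ matter only through Lemma~\ref{lem:positive}. If $g_0$ is specified on $S$ alone, the conclusion of that lemma is the nondegeneracy presupposed by their use of the implicit function theorem, and our proofs are unchanged.}
\item The inputs have a density on $S$ that is bounded above and bounded away from zero.
\item $E(\epsilon_j\mid\X_j)=0$, and $E(\epsilon_j^2\mid\X_j)$ is bounded by a constant.
\end{enumerate}
\end{assumption}

\begin{assumption}
\label{ass:3}
As $n\to\infty$:
\begin{enumerate}[(i)]
\item $h\asymp h'\asymp n^{-1/(d+4)}$.
\item $I\to\infty$ and $I=o(n^{2/(d+4)})$. Equivalently, $\Delta\to0$ and $h^2=o(\Delta)$.
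\item Each nonempty open subset of $[0,\pi/2]^{d-1}$ contains some $\bm\theta^{(r)}$ for all large $n$.
\item $m\to\infty$.
\end{enumerate}
\end{assumption}

These conditions follow from Assumptions 1--3 of YCJM, who also require continuous densities, bounded fourth moments, $I=o(n^{2/(d+4)}/\log n)$, and asymptotically uniform angles. The next two theorems therefore contain their Theorems 2 and 3.

\begin{theorem}
\label{thm:iso}
Let Assumptions \ref{ass:1}--\ref{ass:3} hold and fix $y\in(y_\circ,y^\circ)$. Let $C_y=\{\x_{-d}:\x\in S,\ g_0(\x)=y\}$. Then $\hat\Iso_{0,d}(\cdot;y)$ is convex and nonincreasing, and for each compact $C'$ in the interior of $C_y$,
\[
\sup_{\uu\in C'}\big|\hat\Iso_{0,d}(\uu;y)-\Iso_{0,d}(\uu;y)\big|\pto0 .
\]
\end{theorem}

\begin{theorem}
\label{thm:ray}
Let Assumptions \ref{ass:1}--\ref{ass:3} hold and fix a unit vector $\vv$ with positive coordinates. Then $\alpha\mapsto\hat g_0(\alpha\vv)$ is nondecreasing and S-shaped, and for each $\delta\in(0,c_{\vv}/2)$,
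\[
\sup_{\delta\le\alpha\le c_{\vv}-\delta}\big|\hat g_0(\alpha\vv)-g_0(\alpha\vv)\big|\pto0 .
\]
\end{theorem}

\section{Conclusion}
\label{sec:conclusion}

The two-step estimator is consistent because least squares responds only to the average error of the pilot, while monotonicity turns accuracy at scattered points into uniform accuracy. The pilot itself never has to be uniformly accurate. We have treated the general non-homothetic estimator. The homothetic variants of YCJM and their iterative extension are different procedures, and it would be of interest to analyze them in the same way.

\appendix
\bigskip
\noindent{\Large\textbf{Appendix}}

\section{Technical proofs}
\label{app:proof}

We write $a\lesssim b$ if $a\le Cb$ for all large $n$, with $C$ nonrandom and independent of $n$. The abbreviation w.h.p.\ means with probability tending to one, and $E_X$ is expectation given $\X_1,\ldots,\X_n$. By Markov's inequality, if $Z_n\ge0$ and $E_XZ_n\lesssim a_n$ w.h.p., then $Z_n=O_p(a_n)$. Cubes are closed and axis-parallel, with positive side. Note that $nh^d\asymp h^{-4}$.

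\subsection{Proof of Lemma \ref{lem:positive}}

\begin{proof}
The function $\alpha\mapsto g_0(\alpha\x)$ is strictly increasing, and it is convex on $[0,1]$ or concave on $[1,2]$. Its derivative at $1$, which is $\nabla g_0(\x)'\x$, is at least the slope of the corresponding chord and hence is positive. Let $\bm e_k$ be the $k$th coordinate vector. For small $s>0$, the point $\z=(1-s)\x+\bm e_k$ has $g_0(\z)>g_0(\x)$, so \eqref{eq:support} gives $\partial_kg_0(\x)\ge s\nabla g_0(\x)'\x>0$.
\end{proof}

\subsection{Three standard facts}

\begin{lemma}
\label{lem:design}
Fix $\kappa\in(0,1]$. W.h.p., uniformly over all $\x\in S$ and all affine functions $p$,
\[
\#\{j:\|\X_j-\x\|\le h/\kappa\}\lesssim nh^d
\qquad\text{and}\qquad
nh^d\,p(\x)^2\lesssim\sum_{j:\,\|\X_j-\x\|\le\kappa h}p(\X_j)^2 .
\]
\end{lemma}

\begin{proof}
Put $s=\kappa h/\sqrt d$ and tile $S$ by $O(h^{-d})$ equal cubic cells with side between $s/16$ and $s/8$. The number $N$ of inputs in a cell is binomial with mean $\mu\asymp nh^d\asymp h^{-4}$. By Chernoff's bound $P(|N-\mu|>\mu/2)\le2e^{-\mu/12}$, w.h.p.\ every cell has $N\asymp nh^d$. This gives the first claim.

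For the second, take a cube $Q\subset S$ of side $s$ that contains $\x$, and let $\z$ maximize $|p|$ on $Q$. On the cube $\frac34\z+\frac14Q\subset Q$ we have $|p|\ge\frac34|p(\z)|-\frac14|p(\z)|\ge\frac12|p(\x)|$. That cube contains a whole cell and lies within $\kappa h$ of $\x$.
\end{proof}

\begin{lemma}
\label{lem:pilot}
Let $\beta(\x)$ be the smallest uniform error of an affine approximation to $g_0$ on $\{\z\in S:\|\z-\x\|\le h'\}$. W.h.p., uniformly over $\x\in S$,
\[
E_X\{\tilde g_0(\x)-g_0(\x)\}^2\lesssim h^4+\beta(\x)^2\lesssim h^2 .
\]
\end{lemma}

\begin{proof}
Put $K_j=K(\|\X_j-\x\|/h')$, and use Lemma~\ref{lem:design} with $2\kappa h\le h'\le h/\kappa$. By that lemma, the values of an affine function at the inputs with $K_j>0$ determine its value at $\x$. So the weighted affine fit $p$ to arbitrary responses $\xi_j$ has $p(\x)=\sum_j\omega_j\xi_j$, with weights $\omega_j$ that depend only on the inputs and reproduce affine functions. Since a projection does not increase norms,
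\[
nh^d\Big(\sum_j\omega_j\xi_j\Big)^2\lesssim\sum_jK_j\,p(\X_j)^2\le\sum_jK_j\,\xi_j^2 .
\]
The choice $\xi_j=\omega_j$ gives $\sum_j\omega_j^2\lesssim(nh^d)^{-1}\asymp h^4$, which bounds the variance. The choice $\xi_j=(g_0-\ell)(\X_j)$, with $\ell$ the best affine approximation, shows that the bias is $O(\beta(\x))$. Finally, $\beta(\x)\le Lh'$.
\end{proof}

\begin{lemma}
\label{lem:monotone}
Let $F$ be continuous on an open set $D\subset\R^k$, and let $F_n$ be random functions that are all nondecreasing, or all nonincreasing, in every coordinate. If $\inf_B|F_n-F|\pto0$ for each cube $B\subset D$, then $\sup_{C'}|F_n-F|\pto0$ for each compact $C'\subset D$.
\end{lemma}

\begin{proof}
Given $\eta>0$, choose $s$ so that for every $\uu\in C'$ the box $\uu+[-2s,2s]^k$ lies in $D$ and $F$ varies by at most $\eta$ on it. This box contains one cube of the grid $s\mathbb Z^k$ that is coordinatewise below $\uu$, and one that is above $\uu$. Only finitely many grid cubes occur, so w.h.p.\ each has a point where $|F_n-F|\le\eta$. Then $F_n(\uu)$ lies between two numbers within $2\eta$ of $F(\uu)$.
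\end{proof}

\subsection{Proof of Theorems in Section \ref{sec:property}}

\subsubsection{Proof of Theorem \ref{thm:iso}}

\begin{proof}
Maxima of nonincreasing affine functions are convex and nonincreasing, and so are their convex combinations. For convergence it suffices to treat $\hat H=\hat\Iso_{0,d}(\cdot;y^{(i)})$, where $i=i(n)$ is nonrandom and $|y^{(i)}-y|\le\Delta$. For large $n$ we have $1<i<I$, so
\begin{equation}
\label{eq:band}
|\tilde y_j-y^{(i)}|<\Delta/2\quad\Longrightarrow\quad j\in\mathcal I_i\quad\Longrightarrow\quad|\tilde y_j-y|\le2\Delta .
\end{equation}

\emph{Step 1: a feasible fit.} The set $\Gamma=\{\x\in S:g_0(\x)=y\}$ is compact and omits the origin. Let $H$ be the envelope of its tangent planes,
\[
H(\uu)=\max_{\x\in\Gamma}\Big\{x_d-\sum_{k<d}\frac{\partial_kg_0(\x)}{\partial_dg_0(\x)}\,(u_k-x_k)\Big\},\qquad\uu\in\R^{d-1}.
\]
By Lemma~\ref{lem:positive} the slopes are negative and bounded. So $H$ is Lipschitz, and the planes attaining the values $H(\U_j)$ are feasible in \eqref{eq:cnls}. By \eqref{eq:support}, $H(\z_{-d})=z_d$ for $\z\in\Gamma$; that is, $H=\Iso_{0,d}(\cdot;y)$ on $C_y$. This gives the first inequality in
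\begin{equation}
\label{eq:residual}
|z_d-H(\z_{-d})|\lesssim\operatorname{dist}(\z,\Gamma)\lesssim|g_0(\z)-y|\qquad\text{for all }\z\in S .
\end{equation}
The second is immediate where $g_0(\z)<(y_\circ+y)/2$, because $S$ is bounded. The rest of $S$ is compact and omits the origin, so there all partial derivatives are at least some $\gamma>0$. From such a $\z$, move straight toward $\bm0$ if $g_0(\z)>y$, and toward $(c,\ldots,c)$ if $g_0(\z)<y$. Until the path meets $\Gamma$, the value of $g_0$ approaches $y$ at rate at least $\gamma$. This proves \eqref{eq:residual}.

\emph{Step 2: the total error is $o_p(n\Delta)$.} Using in turn the optimality of $\hat H$, \eqref{eq:residual}, \eqref{eq:band} and Lemma~\ref{lem:pilot}, we obtain
\begin{align*}
\sum_{j\in\mathcal I_i}\{\hat H(\U_j)-H(\U_j)\}^2
&\le4\sum_{j\in\mathcal I_i}\{X_{jd}-H(\U_j)\}^2
\lesssim\sum_{j\in\mathcal I_i}\{g_0(\X_j)-y\}^2\\
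&\lesssim n\Delta^2+\sum_{j=1}^n\{\tilde y_j-g_0(\X_j)\}^2
=O_p(n\Delta^2+nh^2)=o_p(n\Delta).
\end{align*}

\emph{Step 3: each cube receives at least a multiple of $n\Delta$ of these terms.} Fix a cube $B$ in the interior of $C_y$. By Taylor's theorem, at each $\x\in\Gamma$ the linearization of $g_0$ has error at most $M(\x)\|\z-\x\|^2$ for $\z\in S$, with a finite least constant $M(\x)$. Hence $M(\uu,H(\uu))$ is bounded for $\uu$ in some set $B'\subset B$ of positive measure. (If the second derivatives are bounded, take $B'=B$.) Let
\[
A=\{\x\in S:\ \x_{-d}\in B',\ |g_0(\x)-y^{(i)}|\le\Delta/4\}.
\]
Strict monotonicity gives $g_0(\uu,0)<y<g_0(\uu,c)$ in the interior of $C_y$, and so uniformly on $B$. For large $n$, the section of $A$ above each $\uu\in B'$ therefore has length at least $\Delta/(2L)$. Thus $P(\X_1\in A)\gtrsim\Delta$. Since $n\Delta\to\infty$, Chebyshev's inequality gives $\#\{j:\X_j\in A\}\gtrsim n\Delta$ w.h.p.

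By \eqref{eq:residual}, each $\x\in A$ is within $O(\Delta)$ of $(\x_{-d},H(\x_{-d}))$. Linearizing there gives $\beta(\x)\lesssim(h+\Delta)^2=o(\Delta)$. So w.h.p.\ Lemma~\ref{lem:pilot} yields $E_X\{\tilde y_j-g_0(\X_j)\}^2=o(\Delta^2)$, uniformly over $\X_j\in A$. By Markov's inequality, w.h.p.\ at least half of these $j$ have $|\tilde y_j-g_0(\X_j)|<\Delta/4$, and they belong to $\mathcal I_i$ by \eqref{eq:band}.

Steps 2 and 3 give $\inf_B|\hat H-H|^2=o_p(1)$, and Lemma~\ref{lem:monotone} completes the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:ray}}

\begin{proof}
Let $\w$ be the direction of the ray nearest to $\vv$. Then $\w\to\vv$, $c_{\w}\to c_{\vv}$, and $\hat g_0(\alpha\vv)=\hat F(\alpha\,\w'\vv)$. The claims about shape follow from \eqref{eq:chain}.

Put $\x_l=t_l\w$ and fix a closed interval $B\subset(0,c_{\vv})$ of positive length. For a small fixed $\kappa$ and large $n$,
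\begin{equation}
\label{eq:window}
W_{lj}=0\ \text{ if }\|\X_j-\x_l\|>h/\kappa,
\qquad
W_{lj}\ge\tfrac12\ \text{ if }\|\X_j-\x_l\|\le\kappa h\text{ and }t_l\in B .
\end{equation}
Indeed, a unit vector is a Lipschitz function of its angles, so $W_{lj}>0$ places $\X_j$ within $O(h)$ of its projection on the ray, which is within $h$ of $\x_l$. The second statement holds because $\bm\phi$ is Lipschitz near the segment $\{t\vv:t\in B\}$.

\emph{Step 1: a feasible fit.} Let $G(t)=g_0(t\w)$, and take $a_l=G(t_l)$ and $b_l=G'(t_l)$. By the mean value theorem, $b_1,s_1,b_2,\ldots,b_m$ are values of $G'$ at increasing arguments, so they rise and then fall. If the peak is at some $s_q$, raise $b_q$ to $s_q$. Now \eqref{eq:chain} holds, with $a_l=g_0(\x_l)$ and $0\le b_l\le L$. Hence the minimum of \eqref{eq:sckls} is at most a constant times
\[
T=\sum_{l,j}W_{lj}\big[\{\tilde y_j-g_0(\x_l)\}^2+h^2\big].
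\]
By \eqref{eq:window} and Lemmas \ref{lem:design} and \ref{lem:pilot}, w.h.p.\ this sum has $O(mnh^d)$ nonzero terms, each with conditional mean $O(h^2)$. So $T=O_p(mnh^{d+2})$.

\emph{Step 2: removing the slopes.} The affine function $p_l(\x)=\hat a_l+\hat b_l(\w'\x-t_l)-g_0(\x_l)$ takes the value $\hat a_l-g_0(\x_l)$ at $\x_l$. Also, $p_l(\X_j)$ equals $\tilde y_j-g_0(\x_l)$ minus the fitted residual in \eqref{eq:sckls}. By Lemma~\ref{lem:design}, \eqref{eq:window} and Step 1, w.h.p.
\[
nh^d\sum_{l:\,t_l\in B}\{\hat a_l-g_0(\x_l)\}^2\lesssim\sum_{l,j}W_{lj}\,p_l(\X_j)^2\lesssim T .
\]
The number of terms on the left is at least a fixed multiple of $m$, so the smallest of them is $O_p(h^2)$. Since $|g_0(\x_l)-g_0(t_l\vv)|\lesssim\|\w-\vv\|\to0$, we get $\inf_{t\in B}|\hat F(t)-g_0(t\vv)|\pto0$. Lemma~\ref{lem:monotone} turns this into uniform convergence on $[\delta/2,c_{\vv}-\delta]$. The theorem follows because $\w'\vv\le1$, $\w'\vv\to1$ and $g_0$ is Lipschitz.
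\end{proof}

\section{Comparison between pointwise and uniform bounds for the pilot}
\label{app:compare}

This remark is not used in the proofs. The argument of YCJM starts from the bound $\sup_S|\tilde g_0-g_0|=O_p(h^2\log n)$, which four moments do not guarantee when $d\ge5$.

To see this, let the errors be independent of the inputs and have a Student distribution with $\nu$ degrees of freedom, where $4<\nu<(d+4)/2$. Let $\epsilon_J$ be the error of largest absolute value, so that $|\epsilon_J|$ is of order $n^{1/\nu}$ in probability. The weight of $y_J$ in $\tilde y_J$ is a leverage in a weighted regression with an intercept. It is therefore at least $1/\sum_jK(\|\X_j-\X_J\|/h')\gtrsim h^4$ w.h.p. Given the inputs, $|\epsilon_J|$ and the other errors, the sign of $\epsilon_J$ is symmetric. So with probability at least $\frac12-o(1)$,
\[
|\tilde y_J-g_0(\X_J)|\gtrsim h^4|\epsilon_J| ,
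\]
and the right side is of larger order than $h^2\log n$ because $1/\nu>2/(d+4)$. Theorems \ref{thm:iso} and \ref{thm:ray} show that the conclusions of YCJM hold in this case too.

\end{document}
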